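# Maximal angle between two convex cones: sharp thresholds for polynomial-time approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Computing the maximal angle between two polyhedral cones is known to be NP-hard. We determine how well this angle can be approximated for several classes of cones. For every $\varepsilon>0$, it is NP-hard to distinguish simplicial cones with maximal angle at least $\pi-\varepsilon$ from those with maximal angle at most $\pi/2+\varepsilon$. The maximal angle between a nonzero subspace and the nonnegative orthant always lies in $[3\pi/4,\pi]$, and it is NP-hard to distinguish the $\varepsilon$-neighborhoods of the two endpoints. Hence, unless P = NP, the elementary ratio $1/2$ is optimal for nonnegative principal component analysis of a positive semidefinite matrix.

The orthant is one case of a dichotomy. To each fixed nontrivial closed convex cone $K$ we attach a convex function $\rho_K$. For $0<s<c<1$, deciding whether the squared cosine of the maximal angle between a subspace and $K\times\cdots\times K$ is at least $c$ or at most $s$ takes polynomial time if $s<\rho_K(c)$, and is NP-hard if $s>\rho_K(c)$. When $K$ has nonempty interior, we also find the threshold ratio with an ellipsoidal cone in place of the subspace. The hardness proofs rest on the PCP theorem and use no conjecture.

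**Keywords** Maximal angle · Convex cones · Ellipsoidal cones · Nonnegative principal component analysis · Hardness of approximation

**Mathematics Subject Classification** 52A40 · 68Q17 · 90C22 · 90C26

## 1 Introduction

The angles between two linear subspaces are obtained from a singular value decomposition. For two convex cones one must solve a nonconvex optimization problem instead. Seeger and Sossa (2016) examined this problem for cones with special structure. They found closed formulas in some cases, while other cases were only reduced to another nonconvex problem. Our aim is to find out exactly how much an efficient algorithm can achieve in several cases of the second kind.

Write $\mathcal C(\mathbb R^N)$ for the set of closed convex cones in $\mathbb R^N$ other than $\{0\}$ and $\mathbb R^N$, and $\mathbb S$ for the unit sphere. The maximal angle between $P,Q\in\mathcal C(\mathbb R^N)$ is
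$$\Theta(P,Q):=\max_{u\in P\cap\mathbb S,\ v\in Q\cap\mathbb S}\arccos\langle u,v\rangle ,$$
and the minimal angle is $\Psi(P,Q)=\pi-\Theta(P,-Q)$. The following three instances all appear in Seeger and Sossa (2016).

*Example 1.1* Pairs of cones given by finitely many generators arise in the analysis of ordinal data (cf. Tenenhaus 1988). When $P=Q$, the maximal angle measures how close the cone is to containing a line (cf. Iusem and Seeger 2005).

*Example 1.2* A subspace $L$ meets a cone $Q$ nontrivially if and only if $\Psi(L,Q)=0$. When it does not, $1/\sin\Psi(L,Q)$ is the Grassmann condition number of the feasibility problem (cf. Amelunxen and Bürgisser 2012). In conic programming, $Q$ is often a product $K^n=K\times\cdots\times K$ of copies of a small cone.

*Example 1.3* A positive definite matrix $A$ of order $N$ defines the ellipsoidal cone $E_A:=\{(\xi,t)\in\mathbb R^{N+1}:\langle\xi,A\xi\rangle^{1/2}\le t\}$. Computing $\Theta(E_A,\mathbb R^{N+1}_+)$ amounts to maximizing a positive definite form over nonnegative unit vectors. This is nonnegative principal component analysis (cf. Montanari and Richard 2016).

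Algorithms for critical angles were proposed by de Oliveira et al. (2023). Barbarino et al. (2025) proved that the exact computation of $\Theta$ for polyhedral cones is NP-hard. Brieden (2002) excluded constant ratios for the related problem of maximizing a norm over a polytope given by inequalities. The problem in Example 1.3 also occurs in the study of quantum proofs with nonnegative amplitudes, where Jeronimo and Wu (2023) and Bassirian et al. (2024) obtained hardness with some constant gap. To our knowledge, the limit of approximability was not known in any of the three examples.

Table 1 lists our results. Every guarantee weaker than the threshold is achievable in polynomial time, and every stronger one is NP-hard. The cone $K$ is fixed and is not part of the input.

**Table 1** Approximation thresholds

| Cones | Quantity | Threshold | Result |
|---|---|---|---|
| Two cones given by generators | $\Theta$ | additive error $\pi/4$ | Corollary 3.2 |
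| Subspace, orthant or SDP cone | $\Theta$ | additive error $\pi/8$ | Corollary 4.6 |
| Subspace, $K^n$ | $\cos^2\Theta\ge c$ or $\le s$ | $s=\rho_K(c)$ | Theorem 4.5 |
| Ellipsoidal cone, $K^n\times\mathbb R_+$, with $\operatorname{int}K\ne\emptyset$ | $\cos^2\Theta$ | ratio $\alpha(K)$ | Theorem 5.1 |
| Ellipsoidal cone, orthant | $\cos^2\Theta$ | ratio $1/2$ | Corollary 5.2 |

Theorem 4.5 resembles the theorem of Raghavendra (2008) on constraint satisfaction, but does not assume the Unique Games Conjecture. The scheme of encoding a formula in a subspace and then applying a central limit theorem comes from Guruswami et al. (2016) and Briët et al. (2017). Their subspaces consist of arrays, and their estimates bound the *proportion* of rows that have a dominant entry. This is insufficient for angles, because very few rows may carry the whole Euclidean norm. The main new step, Theorem 2.3, bounds the *mass* of the dominant entries. Its proof majorizes a signed matrix by a completely positive one, to which the product argument of Dinur and Steurer (2014) applies.

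Section 2 constructs the subspace. Section 3 treats polyhedral cones. Section 4 proves the dichotomy, and Section 5 deals with ellipsoidal cones.

### 1.1 Preliminary material

All input data are rational. A subspace is given by a basis and a polyhedral cone by generators. To approximate $\mu\ge0$ *within ratio* $\lambda\in(0,1]$ is to output a number in $[\lambda\mu,\mu]$.

We write $\Pi_Q$ for the projection onto $Q$ and $Q^*$ for the positive dual cone. For a positive semidefinite matrix $C$, let $\lambda_{\max}(C)$ be its largest eigenvalue and set
$$\mu_Q(C):=\max_{v\in Q\cap\mathbb S}\langle v,Cv\rangle .$$
For the orthant, part (c) below is Proposition 3.7 of Seeger and Sossa (2016).

**Proposition 1.4** *Let $Q\in\mathcal C(\mathbb R^N)$. Then:*

(a) $\mu_Q(C)=\max_{\|z\|\le1}\|\Pi_Q(C^{1/2}z)\|^2$.

(b) *For a nonzero subspace $L$, one has $\Theta(L,Q)\ge\pi/2$ and*
$$\cos^2\Theta(L,Q)=\mu_Q(\Pi_L)=\max_{f\in L\setminus\{0\}}\frac{\|\Pi_Qf\|^2}{\|f\|^2}.$$

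(c) $\cos\Theta(E_A,Q\times\mathbb R_+)=-[\mu_Q((I+A)^{-1})]^{1/2}$.

*Proof* Both sides of (a) equal the square of the maximum of $\langle v,C^{1/2}z\rangle$ over $v\in Q$, $\|v\|\le1$, $\|z\|\le1$. Part (b) follows from (a) and the identity $\min_{u\in L\cap\mathbb S}\langle u,v\rangle=-\|\Pi_Lv\|$.

For (c), let $C=(I+A)^{-1}$. The unit vectors of $E_A$ are the vectors $(\xi,\sqrt{1-\|\xi\|^2})$ with $\langle\xi,C^{-1}\xi\rangle\le1$. Their inner product with a unit vector $(\eta,t)\in Q\times\mathbb R_+$ is at least
$$\langle\xi,\eta\rangle\ge-\langle\eta,C\eta\rangle^{1/2}\ge-\mu_Q(C)^{1/2}.$$
Equality holds if $t=0$, $\eta$ attains $\mu_Q(C)$, and $\xi=-C\eta/\langle\eta,C\eta\rangle^{1/2}$. □

By a *formula* we mean a Boolean formula in conjunctive normal form in which each clause has three distinct variables and each variable occurs in exactly five clauses. We use the PCP theorem in the following form.

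**Theorem 1.5** (Feige 1998) *There is a constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a fraction $\gamma$ of the clauses.*

Formulas of the second kind are called *frustrated*. Throughout, $\beta:=1-\gamma/840$.

## 2 A subspace attached to a formula

Consider a formula with $m$ clauses. Label the seven satisfying assignments of each clause by $\sigma\in[7]:=\{1,\dots,7\}$. Attach to every clause the same dummy variable $y_0$, to which all labels give the value $1$. Each clause now carries four variables.

We regard arrays $b=(b_{i,\sigma})\in\mathbb R^{m\times7}$ as vectors with the Euclidean norm, and denote the $i$-th row by $b_i$. Define linear maps $T$ and $F$ by
$$(Tb)_i:=\sum_\sigma b_{i,\sigma},\qquad (Fb)_{i,y,\nu}:=\frac12\sum_{\sigma:\ \sigma(y)=\nu}b_{i,\sigma},$$
where $y$ is one of the four variables of clause $i$ and $\nu\in\{0,1\}$. Let $R$ be the orthogonal projector which, for each pair $(y,\nu)$, averages over the clauses carrying $y$. Set
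$$G:=RF,\qquad H:=\frac1{\sqrt7}\begin{bmatrix}\sqrt5\,I\\F\\G\end{bmatrix},\qquad W:=\ker(F-G).$$
The matrices $T,F,G,H$ are nonnegative entrywise.

Call an array *pure* if each row has at most one nonzero entry. Then
$$\|Fb\|=\|Tb\|=\|b\|\quad\text{for pure }b. \tag{1}$$

**Lemma 2.1** *If the formula is frustrated, then $\|Gb\|^2\le\beta\|Tb\|^2$ and $\|Hb\|^2\le\beta\|Tb\|^2$ for all $b\ge0$.*

*Proof* Fix $t=Tb$. The nonnegative arrays with row sums $t$ form a product of simplices. By convexity, it is enough to treat a vertex, whose rows are $b_i=t_ie_{\sigma_i}$. Put $\Delta:=\|(I-R)Fb\|$. By (1),
$$\|Gb\|^2=\|t\|^2-\Delta^2,\qquad\|Hb\|^2=\|t\|^2-\Delta^2/7. \tag{2}$$

Let $\bar t$ be the mean of the $t_i$, and let $\bar b$ have rows $\bar t e_{\sigma_i}$. The coordinates belonging to $y_0$ show that $\|t-\bar t\mathbf 1\|\le2\Delta$. Since $b-\bar b$ is pure, $\|F(b-\bar b)\|\le2\Delta$. Hence $\|(I-R)F\bar b\|\le3\Delta$.

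Call a variable $y\ne y_0$ *disputed* if the labels $\sigma_i$ of its five clauses do not all give it the same value. Give each undisputed variable its common value. This satisfies every clause without a disputed variable, so at least $\gamma m/5$ variables are disputed.

A nonconstant vector in $\{0,1\}^5$ is at squared distance at least $4/5$ from the constants. Each disputed variable therefore contributes at least $2\cdot\frac45\cdot\frac14\bar t^{\,2}$ to $\|(I-R)F\bar b\|^2$. Thus $9\Delta^2\ge\frac{2\gamma}{25}m\bar t^{\,2}$, and
$$\|t\|^2=m\bar t^{\,2}+\|t-\bar t\mathbf 1\|^2\le\Big(\frac{225}{2\gamma}+4\Big)\Delta^2\le\frac{120}{\gamma}\Delta^2 .$$
Substituting into (2) gives both inequalities. □

The next lemma is the product argument of Dinur and Steurer (2014).

**Lemma 2.2** *Let $B$ and $T$ be nonnegative entrywise, and suppose that $\|Bb\|^2\le\beta\|Tb\|^2$ for all $b\ge0$. Then $\|B^{\otimes k}b\|^2\le\beta^k\|T^{\otimes k}b\|^2$ for all $k\ge1$ and all $b\ge0$.*

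*Proof* Replace the factors $B$ by $T$ one at a time. At the $j$-th step, first apply to $b$ all the factors other than the $j$-th. The resulting tensor is nonnegative. Apply the hypothesis to each of its fibers in direction $j$, and sum. □

We view elements of $(\mathbb R^{m\times7})^{\otimes k}$ as arrays with rows indexed by $[m]^k$ and columns indexed by $[7]^k$. In this notation, $T^{\otimes k}$ again takes row sums. A rational basis of $W^{\otimes k}$ is computable in time $m^{O(k)}$. This subspace is nonzero because $F$ has rank at most $4m$.

**Theorem 2.3** *Let $k\ge1$.*

(a) *If the formula is satisfiable, then $W^{\otimes k}$ contains an array $b^\circ$ whose rows are all standard basis vectors. Moreover, $\|G^{\otimes k}b^\circ\|=\|T^{\otimes k}b^\circ\|=\|b^\circ\|$.*

(b) *If the formula is frustrated, then*
$$\sum_{i\in[m]^k}\|b_i\|_\infty^2\le\beta^k\|b\|^2\qquad\text{for all }b\in W^{\otimes k}.$$

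*Proof* Part (a). Label each clause by the restriction of one satisfying assignment. The resulting pure $0$–$1$ array $b$ satisfies $Fb=Gb$. Take $b^\circ=b^{\otimes k}$ and use (1).

Part (b). The matrix $D:=F^TF$ is block diagonal with blocks of order seven. It has nonnegative entries and unit diagonal, and so $0\preceq D\preceq7I$. Consequently
$$M:=I-\tfrac17F^T(I-R)F$$
is positive semidefinite and fixes every element of $W$. Compare
$$7M=6I-(D-I)+G^TG,\qquad 7H^TH=6I+(D-I)+G^TG.$$
Since $D-I$ and $G^TG$ are nonnegative entrywise, $|M|\le H^TH$ entrywise. This inequality passes to tensor powers.

Let $b\in W^{\otimes k}$. Form a pure array $x$ by keeping one entry of largest modulus in each row of $b$. Lemmas 2.1 and 2.2, applied to the array $|x|$ of absolute values, give
$$\langle x,M^{\otimes k}x\rangle\le\big\|H^{\otimes k}|x|\big\|^2\le\beta^k\big\|T^{\otimes k}|x|\big\|^2=\beta^k\|x\|^2 .$$
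On the other hand, $\langle x,b\rangle=\|x\|^2$ and $M^{\otimes k}b=b$. The Cauchy–Schwarz inequality for the positive semidefinite form $M^{\otimes k}$ yields
$$\|x\|^4=\langle x,M^{\otimes k}b\rangle^2\le\langle x,M^{\otimes k}x\rangle\,\|b\|^2\le\beta^k\|x\|^2\|b\|^2 .$$
Since $\|x\|^2=\sum_i\|b_i\|_\infty^2$, the proof is complete. □

## 3 Maximal angle between two polyhedral cones

For cones given by generators, two questions are easy. One has $\Theta(P,Q)\le\pi/2$ exactly when every generator of $P$ has a nonnegative inner product with every generator of $Q$. One has $\Theta(P,Q)=\pi$ exactly when $P\cap-Q\ne\{0\}$, which linear programming decides. The next theorem shows that these tests do not survive a small tolerance. A cone in $\mathbb R^N$ is *simplicial* if it is generated by a basis of $\mathbb R^N$.

**Theorem 3.1** *Let $\varepsilon\in(0,\pi/4)$.*

(a) *For a simplicial cone $P$, it is NP-hard to distinguish $\Theta(P,P)\ge\pi-\varepsilon$ from $\Theta(P,P)\le\pi/2+\varepsilon$.*

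(b) *For two cones in $\mathbb R^N$ given by generators, it is NP-hard to distinguish $\Theta(P,Q)\ge\pi-\varepsilon$ from $\Theta(P,Q)\le\pi/2+2^{-N}$.*

*Proof* Fix a rational $\delta\in(0,1/2]$, small in terms of $\varepsilon$, and an integer $k$ with $\beta^k\le\delta^4$. Write $T_k=T^{\otimes k}$ and $G_k=G^{\otimes k}$. For a frustrated formula, Lemmas 2.1 and 2.2 give
$$\|G_kb\|\le\delta^2\|T_kb\|\qquad\text{for all }b\ge0. \tag{3}$$

Part (a). Let $P_0$ consist of the vectors
$$u(b,b'):=\big(G_k(b-b'),\ \delta T_k(b+b'),\ \delta b,\ \delta b'\big),\qquad b,b'\ge0 .$$
This cone has linearly independent generators. If the formula is satisfiable, the angle between $u(b^\circ,0)$ and $u(0,b^\circ)$ has cosine $(\delta^2-1)/(1+2\delta^2)$.

If the formula is frustrated, then
$$\|G_k(b-b')\|\le\|G_k(b+b')\|\le\delta^2\|T_k(b+b')\|\le\delta\|u(b,b')\| .$$
The other three blocks of $u(b,b')$ are nonnegative. Hence $\langle u,v\rangle\ge-\delta^2\|u\|\|v\|$ for all $u,v\in P_0$.

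To obtain a simplicial cone $P$, add to the generators a rational orthogonal basis of $P_0^\perp$. Both estimates persist.

Part (b). Let $R_0$ be the orthogonal projector onto the constant vectors. For $b,b'\ge0$, put $t=T_kb$, $t'=T_kb'$ and
$$u=\big(G_kb,\ \delta R_0t,\ 2^N(t-R_0t),\ 0\big),\qquad v=\big(-G_kb',\ \delta R_0t',\ 0,\ 2^N(t'-R_0t')\big),$$
where $N$ is the total number of coordinates. These vectors form the cones $P$ and $Q$. In the satisfiable case, $b=b'=b^\circ$ gives the cosine $(\delta^2-1)/(\delta^2+1)$.

In the frustrated case, (3) yields
$$\langle u,v\rangle\ge\delta^2\|R_0t\|\|R_0t'\|-\delta^4\|t\|\|t'\| .$$
This is nonnegative if $\|R_0t\|\ge\|t\|/2$ and $\|R_0t'\|\ge\|t'\|/2$. If, say, the first condition fails, then $\|u\|\ge2^{N-1}\|t\|$. Since $\|v\|\ge\delta\|t'\|$ always holds, we get $\langle u,v\rangle\ge-2^{-N-2}\|u\|\|v\|$. □

**Corollary 3.2** *For cones given by generators, $\Theta(P,Q)$ can be estimated in polynomial time with additive error $\pi/4$. Any smaller constant error is NP-hard to guarantee, even if $P=Q$ is simplicial.*

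*Proof* Let $c$ be the least inner product between a normalized generator of $P$ and a normalized generator of $Q$. If $c<0$, output $3\pi/4$. If $c\ge0$, expanding $u\in P$ and $v\in Q$ in the generators gives $\langle u,v\rangle\ge c\|u\|\|v\|$, so $\Theta(P,Q)=\arccos c$. Hardness follows from Theorem 3.1(a). □

## 4 A subspace versus a product cone

Fix $K\in\mathcal C(\mathbb R^d)$, not necessarily polyhedral. For $x\in\mathbb R^d$ and a positive semidefinite matrix $\Sigma$ of order $d$, put
$$\phi(x):=\|\Pi_Kx\|^2,\qquad\Phi(\Sigma):=\mathbb E\,\phi(\Sigma^{1/2}g),$$
where $g$ is a standard Gaussian vector. The function $\phi$ is locally Lipschitz and positively homogeneous of degree two, and $0\le\phi(x)\le\|x\|^2$. The function $\Phi$ is continuous and positively homogeneous of degree one.

**Definition 4.1** A *family* is a finite list $\mathbf x=(x_1,\dots,x_J)$ of vectors in $\mathbb R^d$, not all zero. Set
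$$c(\mathbf x):=\frac{\sum_j\phi(x_j)}{\sum_j\|x_j\|^2},\qquad s(\mathbf x):=\frac{\Phi\big(\sum_jx_jx_j^T\big)}{\sum_j\|x_j\|^2}.$$
Let $\mathcal R_K\subseteq[0,1]^2$ be the convex hull of all the pairs $(c(\mathbf x),s(\mathbf x))$. The *threshold function* of $K$ is
$$\rho_K(c):=\inf\{s':(c',s')\in\mathcal R_K,\ c'\ge c\},\qquad c\in[0,1].$$

A single nonzero vector of $K$ has $c(\mathbf x)=1$. Thus $\rho_K$ is finite, convex and nondecreasing.

We begin with the hardness half of the dichotomy. It needs a standard form of the central limit theorem.

**Lemma 4.2** *For each $\varepsilon>0$ there are an integer $r\ge4$ and a number $\tau>0$ with the following property. Let $\zeta_1,\dots,\zeta_q$ be centered, $r$-wise independent random vectors in $\mathbb R^d$ with $\|\zeta_\sigma\|\le\tau$. If their sum $\zeta$ has a covariance matrix $\Sigma$ of trace one, then $\mathbb E\phi(\zeta)\le\Phi(\Sigma)+\varepsilon$.*

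*Proof* Otherwise there is a sequence of counterexamples with $r\to\infty$, $\tau\to0$ and $\Sigma\to\Sigma_0$. Fix a unit vector $e$ and $j\ge3$. Once $r\ge j$, the first $j$ moments of $\langle e,\zeta\rangle$ are the same as under full independence. Its $j$-th cumulant is then bounded in modulus by a constant depending only on $j$, times
$$\sum_\sigma\mathbb E\|\zeta_\sigma\|^j\le\tau^{j-2}.$$
By the method of moments, $\zeta$ converges in law to $\Sigma_0^{1/2}g$. The fourth moments are bounded, so the variables $\phi(\zeta)$ are uniformly integrable. Hence $\mathbb E\phi(\zeta)-\Phi(\Sigma)\to0$, a contradiction. □

**Proposition 4.3** *Fix a rational family $\mathbf x$ and $\varepsilon>0$. There is a constant $C_0$ with the following property. From a formula with $m$ clauses and an integer $h\ge C_0$, one can compute in time $O(m^{C_0h})$ an integer $n\le m^{C_0h}$ and a nontrivial subspace $L\subseteq\mathbb R^{dn}$ such that:*

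(a) *if the formula is satisfiable, then $\cos^2\Theta(L,K^n)\ge c(\mathbf x)-C_02^{-h}$;*

(b) *if the formula is frustrated, then $\cos^2\Theta(L,K^n)\le s(\mathbf x)+\varepsilon$.*

*Proof* Take $r,\tau$ from Lemma 4.2 with $\varepsilon/3$ in place of $\varepsilon$. Let $p=2^{-h}$, and let $k\ge h$ be an integer to be chosen below. Let $\mathbb F$ be the field with $8^k$ elements, endowed with the uniform probability.

For large $h$, choose disjoint sets $\mathbb F_1,\dots,\mathbb F_J\subseteq\mathbb F$ of probability $p$ each, and define
$$\xi:=\sum_{j}(\mathbf 1_{\mathbb F_j}-p)\,x_j,\qquad w:=\mathbb E\|\xi\|^2 .$$
The random vector $\xi$ is centered, and
$$\mathbb E\,\xi\xi^T=p\sum_jx_jx_j^T+O(p^2),\qquad\mathbb E\phi(\xi)=p\sum_j\phi(x_j)+O(p^2).$$
Hence there is a constant $C_1$ such that, for all large $h$,
$$\frac{\mathbb E\phi(\xi)}w\ge c(\mathbf x)-C_1p,\qquad\Phi\Big(\frac{\mathbb E\,\xi\xi^T}w\Big)\le s(\mathbf x)+\frac\varepsilon3,\qquad\max\|\xi\|^2\le\frac{C_1w}p. \tag{4}$$

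Identify the column indices $\sigma\in[7]^k$ with distinct elements of $\mathbb F$. Let $\Omega$ be the set of polynomials over $\mathbb F$ of degree less than $r$. For uniform $\omega\in\Omega$, the values $\omega(\sigma)$ are uniform and $r$-wise independent. For a row $a=(a_\sigma)$, put
$$\xi_a(\omega):=\sum_\sigma a_\sigma\,\xi(\omega(\sigma)),$$
so that $\mathbb E\|\xi_a\|^2=w\|a\|^2$. Set $n=m^k|\Omega|$ and
$$L:=\Big\{\big(\xi_{b_i}(\omega)\big)_{i\in[m]^k,\ \omega\in\Omega}\ :\ b\in W^{\otimes k}\Big\}\subseteq(\mathbb R^d)^n .$$
This subspace is nonzero. It is proper because the $n$ blocks of each of its elements sum to zero. Projection onto $K^n$ acts blockwise, so Proposition 1.4(b) gives
$$\cos^2\Theta(L,K^n)=\max_{b\in W^{\otimes k}\setminus\{0\}}\frac{\sum_i\mathbb E\phi(\xi_{b_i})}{w\|b\|^2}. \tag{5}$$

For $b=b^\circ$, each $\xi_{b_i}$ has the law of $\xi$. Part (a) therefore follows from (4).

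For (b), we claim that every nonzero row $a$ satisfies
$$\frac{\mathbb E\phi(\xi_a)}w\le\Big(s(\mathbf x)+\frac{2\varepsilon}3\Big)\|a\|^2+\frac{C_1}{p\tau^2}\|a\|_\infty^2 . \tag{6}$$
If the last term exceeds $\|a\|^2$, this follows from $\phi\le\|\cdot\|^2$. Otherwise, by (4), the vectors
$$\zeta_\sigma=\frac{a_\sigma\,\xi(\omega(\sigma))}{\sqrt w\,\|a\|}$$
have norm at most $\tau$. Their sum has covariance $w^{-1}\mathbb E\,\xi\xi^T$, so Lemma 4.2 and (4) give (6).

Sum (6) over the rows of $b$ and apply Theorem 2.3(b). The maximum in (5) is at most
$$s(\mathbf x)+\frac{2\varepsilon}3+C_1\tau^{-2}2^h\beta^k .$$
Take $k=C_2h$, where the integer constant $C_2$ is so large that the last term is at most $\varepsilon/3$. The whole construction then takes time $m^{O(h)}$. □

The algorithmic half replaces $\phi$ by finitely many quadratic majorants. Symmetric matrices carry the trace inner product.

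**Proposition 4.4** *Let $a\ge0$ and $a_0\in\mathbb R$ satisfy $s(\mathbf x)\ge a\,c(\mathbf x)+a_0$ for all families, and let $\varepsilon>0$. There is a finite set $\mathcal Y$ of rational symmetric matrices such that $\psi(\Sigma):=\min_{Y\in\mathcal Y}\langle Y,\Sigma\rangle$ satisfies*
$$\phi(x)\le\psi(xx^T),\qquad a\,\psi(\Sigma)+(a_0-\varepsilon)\operatorname{tr}\Sigma\le\Phi(\Sigma) \tag{7}$$
*for all $x\in\mathbb R^d$ and all $\Sigma\succeq0$.*

*Proof* Let $\mathcal D$ be the convex hull of the compact set $\{(xx^T,\phi(x)):\|x\|=1\}$. Fix $\Sigma\succeq0$ of trace one, and let $\bar c$ be the largest number with $(\Sigma,\bar c)\in\mathcal D$. Absorbing the convex weights into the vectors, we obtain a family with $c(\mathbf x)=\bar c$ and $s(\mathbf x)=\Phi(\Sigma)$. Hence some $c'>\bar c$ satisfies $ac'+a_0-\varepsilon<\Phi(\Sigma)$.

Strict separation of $(\Sigma,c')$ from $\mathcal D$ gives a symmetric matrix $Y_0$ and reals $\lambda,\nu$ with
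$$\langle Y_0,\Sigma\rangle+\lambda c'>\nu\ge\langle Y_0,X\rangle+\lambda t\qquad\text{for all }(X,t)\in\mathcal D .$$
The choice $(X,t)=(\Sigma,\bar c)$ shows that $\lambda>0$. Thus $Y=(\nu I-Y_0)/\lambda$ satisfies $\langle x,Yx\rangle\ge\phi(x)$ for all $x$, and $\langle Y,\Sigma\rangle<c'$. Adding a small positive definite matrix makes $Y$ rational and preserves both properties.

The inequality $a\langle Y,\Sigma\rangle+a_0-\varepsilon<\Phi(\Sigma)$ now holds at $\Sigma$, and by continuity in a neighborhood of $\Sigma$. Finitely many such neighborhoods cover the positive semidefinite matrices of trace one. Homogeneity gives (7). □

For $C\succeq0$ of order $dn$, consider the semidefinite program
$$\operatorname{sdp}(C):=\max\Big\{\sum_{l=1}^n\psi(\Sigma_l)\ :\ Z\succeq0,\ \operatorname{tr}Z\le1\Big\},$$
where $\Sigma_1,\dots,\Sigma_n$ are the diagonal blocks of order $d$ of $C^{1/2}ZC^{1/2}$. The set $\mathcal Y$ does not depend on the input. The value can therefore be computed in polynomial time, up to an error equal to any fixed positive multiple of $\lambda_{\max}(C)$ (cf. Grötschel et al. 1988).

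Taking $Z$ of rank one and using Proposition 1.4(a), we get
$$\mu_{K^n}(C)\le\operatorname{sdp}(C). \tag{8}$$
Conversely, let $Z$ be optimal and let $z$ be a centered Gaussian vector with covariance $Z$. Take expectations in the inequality $\|\Pi_{K^n}(C^{1/2}z)\|^2\le\mu_{K^n}(C)\|z\|^2$. Together with (7), this gives
$$a\operatorname{sdp}(C)+(a_0-\varepsilon)\langle C,Z\rangle\le\sum_l\Phi(\Sigma_l)\le\mu_{K^n}(C). \tag{9}$$

**Theorem 4.5** *Fix $K\in\mathcal C(\mathbb R^d)$ and $0<s<c<1$. Given $n$ and a nontrivial subspace $L\subseteq\mathbb R^{dn}$, consider the problem of distinguishing*
$$\cos^2\Theta(L,K^n)\ge c\qquad\text{from}\qquad\cos^2\Theta(L,K^n)\le s .$$

(a) *If $s<\rho_K(c)$, the problem is solvable in polynomial time.*

(b) *If $s>\rho_K(c)$, the problem is NP-hard.*

*Proof* Part (a). Let $t\mapsto at+a_0$ be a supporting line of $\rho_K$ at $c$. Then $a\ge0$, and every family satisfies
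$$s(\mathbf x)\ge\rho_K(c(\mathbf x))\ge a\,c(\mathbf x)+a_0 .$$
Apply Proposition 4.4 with $\varepsilon=(\rho_K(c)-s)/2$, and let $C=\Pi_L$. The objective of the program is nonnegative, homogeneous, and depends only on $CZC$. So there is an optimal $Z$ with $\langle C,Z\rangle=1$.

If $\cos^2\Theta\ge c$, then (8) gives $a\operatorname{sdp}(C)\ge ac$. If $\cos^2\Theta\le s$, then (9) gives
$$a\operatorname{sdp}(C)\le s+\varepsilon-a_0=ac-\varepsilon .$$
Computing $\operatorname{sdp}(C)$ to a fixed accuracy separates the two cases.

Part (b). The convex function $\rho_K$ is continuous at $c$. Hence $\mathcal R_K$ contains a point $(c',s')$ with $c'>c$ and $s'<s$. By Carathéodory's theorem, this point is a convex combination of the pairs of three families.

Rescale each family so that its squared norms add up to its weight in this combination. Place the three families in the three factors of $(\mathbb R^d)^3$. Their union is a family $\mathbf x$ for the cone $K^3$ whose pair is $(c',s')$. After a small perturbation, $\mathbf x$ is rational and still satisfies $c(\mathbf x)>c$ and $s(\mathbf x)<s$.

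Apply Proposition 4.3 to $K^3$, with a small $\varepsilon$ and a large constant $h$. Theorem 1.5 completes the proof. □

### 4.1 A subspace versus an orthant or the SDP cone

Define
$$\kappa(K):=\tfrac12\min_{\|x\|=1}\,[\phi(x)+\phi(-x)].$$
Gaussian vectors are symmetric, so $s(\mathbf x)\ge\kappa(K)$ for every family. Using both signs of a leading eigenvector in Proposition 1.4(a), we also get
$$\mu_{K^n}(C)\ge\kappa(K)\,\lambda_{\max}(C). \tag{10}$$

**Corollary 4.6** *Suppose that $K^*\subseteq K$, as is the case for $\mathbb R_+$ and for every Lorentz cone. Then $\rho_K\equiv1/2$, and every nonzero subspace $L$ satisfies $\Theta(L,K^n)\in[3\pi/4,\pi]$. For each $\varepsilon\in(0,\pi/8)$, it is NP-hard to distinguish*
$$\Theta(L,K^n)\ge\pi-\varepsilon\qquad\text{from}\qquad\Theta(L,K^n)\le3\pi/4+\varepsilon .$$
*The same range and the same hardness hold for a subspace of symmetric matrices versus the cone $\mathcal P_n$ of positive semidefinite matrices of order $n$.*

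*Proof* Moreau's decomposition gives
$$\phi(x)+\phi(-x)\ge\|\Pi_Kx\|^2+\|\Pi_{K^*}(-x)\|^2=\|x\|^2,$$
so $\kappa(K)\ge1/2$. A unit vector $x\in K^*$ has $\phi(x)=1$ and $\phi(-x)=0$, and thus yields the pair $(1,1/2)$. Hence $\rho_K\equiv1/2$. The range follows from (10), and hardness from Theorem 4.5(b).

The cone $\mathcal P_n$ is self-dual, so the same range applies to it. For hardness, embed $L\subseteq\mathbb R^n$ in the diagonal matrices. Proposition 1.4(b) gives $\Theta(\operatorname{Diag}L,\mathcal P_n)=\Theta(L,\mathbb R^n_+)$. □

Unless P = NP, no polynomial-time estimate of these angles has a smaller worst-case error than the constant answer $7\pi/8$. Letting $h$ grow in Proposition 4.3 gives a stronger statement about the condition number in Example 1.2.

**Corollary 4.7** *Let $\eta\in(0,1)$. Unless every problem in NP is solvable in quasi-polynomial time, $\Psi(L,\mathbb R_+^n)$ cannot be approximated in polynomial time within ratio $2^{-(\log n)^{1-\eta}}$.*

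*Proof* Use Proposition 4.3 with $K=\mathbb R_+$, $\mathbf x=(1)$, $\varepsilon=1/4$ and $h=\lceil(\log m)^{1/\eta}\rceil$. The reduction takes quasi-polynomial time. Since $L=-L$, we have $\Psi=\pi-\Theta$. Thus $\Psi=O(2^{-h/2})$ in the satisfiable case and $\Psi\ge\pi/6$ in the frustrated case. Finally, $(\log n)^{1-\eta}=O(h^{1-\eta^2})=o(h)$, so the stated ratio would separate the two cases. □

## 5 An ellipsoidal cone versus a product cone

Set
$$\alpha(K):=\inf_{c(\mathbf x)>0}\frac{s(\mathbf x)}{c(\mathbf x)} .$$
Equivalently, $\alpha(K)$ is the largest $\alpha$ such that
$$\mathbb E\Big\|\Pi_K\Big(\sum_jg_jx_j\Big)\Big\|^2\ge\alpha\sum_j\|\Pi_Kx_j\|^2$$
for all families, where the $g_j$ are independent standard Gaussian variables. This is a Gaussian cotype 2 inequality for the sublinear function $\|\Pi_K(\cdot)\|$. For the role of type and cotype in quadratic maximization over norm balls, see Bhattiprolu et al. (2021).

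**Theorem 5.1** *Fix $K\in\mathcal C(\mathbb R^d)$ with nonempty interior. Then $\alpha(K)>0$. Consider the quantities*
$$\mu_{K^n}(C)\quad(C\succeq0)\qquad\text{and}\qquad\cos^2\Theta(E_A,K^n\times\mathbb R_+)\quad(A\succ0).$$
*Each can be approximated in polynomial time within any fixed ratio below $\alpha(K)$. Each is NP-hard to approximate within any fixed ratio in $(\alpha(K),1]$.*

*Proof* If $\phi(x)=\phi(-x)=0$, then $x$ is orthogonal to $K$, and so $x=0$. Therefore $\alpha(K)\ge\kappa(K)>0$.

Apply Proposition 4.4 with $a=\alpha(K)$ and $a_0=0$. Since $\langle C,Z\rangle\le\lambda_{\max}(C)$, the inequalities (8)–(10) give
$$\alpha(K)\,\mu_{K^n}(C)\le\alpha(K)\operatorname{sdp}(C)\le\Big(1+\frac\varepsilon{\kappa(K)}\Big)\mu_{K^n}(C).$$
By (10), the numerical error in $\operatorname{sdp}(C)$ can be made an arbitrarily small fraction of $\mu_{K^n}(C)$. Every ratio below $\alpha(K)$ is therefore achievable. Proposition 1.4(c) transfers this to the angle.

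Now let $\lambda\in(\alpha(K),1]$. Choose a rational family with $s(\mathbf x)<\lambda c(\mathbf x)$. Proposition 4.3 provides constants $c,s$ with $s<\lambda c$ for which it is NP-hard to distinguish $\mu_{K^n}(\Pi_L)\ge c$ from $\mu_{K^n}(\Pi_L)\le s$. An approximation within ratio $\lambda$ would distinguish these cases.

For ellipsoidal cones, take $A=\delta\Pi_L+\delta^{-1}(I-\Pi_L)$ with a rational $\delta>0$. Then $(I+A)^{-1}$ is within $\delta$ of $\Pi_L$ in operator norm. It suffices to choose $\delta$ with $s+\delta<\lambda(c-\delta)$. □

**Corollary 5.2** *If $K^*\subseteq K$, then $\alpha(K)=1/2$. In particular, for every fixed ratio above $1/2$, it is NP-hard to approximate $\cos^2\Theta(E_A,\mathbb R_+^{n+1})$, and it is NP-hard to approximate*
$$\max\{\langle v,Cv\rangle:v\ge0,\ \|v\|=1\}\qquad(C\succeq0).$$

*Proof* The proof of Corollary 4.6 gives $\kappa(K)\ge1/2$ and a family with pair $(1,1/2)$. For the last assertion, apply Theorem 5.1 to $K=\mathbb R_+$. □

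For the orthant, the ratio $1/2$ needs no semidefinite programming. Choose the sign of a leading unit eigenvector $e$ of $C$ so that its positive part satisfies $\|e_+\|^2\ge1/2$. Then $v=e_+/\|e_+\|$ has $\langle v,Cv\rangle\ge\lambda_{\max}(C)/2$.

*Example 5.3* Let $K_p=\{(y,t)\in\mathbb R^{d+1}:\|y\|_p\le t\}$, and let $p_*$ be the conjugate exponent. For $p\ge2$, one has $K_p^*=K_{p_*}\subseteq K_p$, so $\alpha(K_p)=1/2$. For $1<p<2$, the threshold tends to zero with the size of the blocks:
$$\tfrac14\,d^{1-2/p}\le\alpha(K_p)\le2p_*\,d^{1-2/p}.$$

For the lower bound, note that $K_p$ contains the revolution cone whose half-aperture $\varphi$ satisfies $\tan\varphi=d^{1/2-1/p}$. For a unit vector $x$, one of $\pm x$ lies within the angle $\pi/2-\varphi$ of that cone. Hence $\kappa(K_p)\ge\frac12\sin^2\varphi\ge\frac14\tan^2\varphi$.

For the upper bound, take $x_j=(e_j,0)$ for $j=1,\dots,d$. Then $\phi(x_j)\ge1/2$, whereas
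$$\mathbb E\phi\big((g,0)\big)\le\mathbb E\|g\|_{p_*}^2\le p_*d^{2/p_*}.$$

*Remark 5.4* Two questions remain open. Theorem 4.5 says nothing about the boundary case $s=\rho_K(c)$. We also do not determine the threshold for maximizing $\langle u,Bv\rangle$ over nonnegative unit vectors $u,v$, which is the Pareto singular value problem studied by Barbarino et al. (2025). Taking $B=\Pi_L$ shows that every ratio above $1/2$ is NP-hard there, but we do not claim that this bound is sharp.
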